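# Perimeter-defense Game on Positively Curved Surfaces: The Exact Barrier for Continuous Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perimeter-defense game on the surface of a smooth, positively curved convex body in $\mathbb R^n$, $n\ge3$. The defenders are confined to the surface, and a single aerial or ground intruder is no faster than any of them. On a closed surface, comparing shortest arrival times need not decide the game. We find the exact winning region of any team under strategies that depend continuously on the intruder's path. The team wins if and only if it can be unrolled along geodesics, not necessarily shortest ones, onto a tangent plane where it wins every straight race. For one defender, this is equivalent to the existence of a Lipschitz retraction, and the barrier against a freely flying intruder is the lowest sheet of an explicit involute. For one defender, we also remove the continuity requirement in two cases: a sufficiently slow free or ground intruder, and a free intruder around a nearly round body. An example shows that it cannot be removed in general.

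## I. Introduction

Target guarding is a classical pursuit-evasion game in which an intruder tries to reach a region before being intercepted [1]. In the perimeter-defense version, the defenders must stay on the boundary of that region. Shishika and Kumar solved this game on a circle [2] and on convex plane curves [3].

Lee, Shishika and Kumar [4] moved the game to three dimensions, with one defender on a hemisphere and an intruder on the ground. Their solution is a race: both players take shortest paths to the point where the intruder's lead in arrival time is largest. They name the aerial intruder as the next problem. Later work on vehicle dynamics and large teams keeps their geometry [5], [6]. Other three-dimensional results let the defenders fly freely [7], [8], [9]. For a pursuer on a polyhedron and an escaper inside it, the critical speed is known up to a constant factor [10].

On a general surface, a defender has several geodesics to a breaching point and must start moving before it knows which point will be attacked. On a curve there are only two directions to compare. On a surface there is a continuum, and shortest paths jump across the cut locus. In pure pursuit this produces singular surfaces, which have been worked out for special shapes such as cones [11]. We know of no exact barrier for perimeter defense on a general closed convex surface.

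We consider smooth, positively curved bodies and defenders at least as fast as the intruder. The contributions are:

1. the exact winning region under continuous strategies, for any number of defenders with individual speeds (Theorem 1);
2. an explicit form of that barrier for one defender and a freely flying intruder (Theorem 2);
3. exactness for one defender under all strategies, when a free or ground intruder is slow enough, or when the intruder is free and the body is nearly round (Theorem 3);
4. a game that the defender can win, but only discontinuously (Theorem 4).

Several tools are borrowed. Guarding by following a Lipschitz image of the opponent is standard in cops and robbers [12]. Lemma 1 combines the involute of a geodesic, used by Milka (see [13]), with Moreau's successive projections [14]. Lemma 2 is the parallel pursuit strategy [15]. Bollobás, Leader and Walters [16] tested continuous strategies against straight runs using Brouwer's theorem, and our flow argument is an instance of Ważewski's retract principle [17]. That continuous strategies can be weaker in other differential games is well known [18].

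Section II states the game. Section III constructs the defenders' strategies, and Section IV proves their optimality. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Let $K\subset\mathbb R^n$, $n\ge3$, be a compact convex body with boundary $S$. Unless stated otherwise, $K$ is *regular*: $S$ is smooth and all its principal curvatures are positive. For $B\in S$, let $N(B)$ be the outer unit normal and $H_B$ the tangent hyperplane. It bounds closed half-spaces $H_B^-\supset K$ and $H_B^+$. We write $\mathrm{II}$ for the positive definite second fundamental form, and $\pi_X$ for the nearest-point map onto a closed convex set $X$.

The intruder moves in $E=C\setminus\operatorname{int}K$, where $C$ is one of:

- $\mathbb R^n$ (*free* intruder);
- the closed half-space above a ground hyperplane (*aerial* intruder);
- the ground hyperplane (*ground* intruder).

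The ground meets $\operatorname{int}K$. The intruder starts at $A\in C\setminus K$ and has maximum speed $1$. Defender $i\in\{1,\dots,k\}$ starts at $D_i$ and moves on $S$ with maximum speed $c_i=1/\nu_i\ge1$. We drop the index when $k=1$.

A *strategy* assigns defender paths to every intruder path, so that the response on $[0,t]$ depends only on the intruder's path on $[0,t]$. It is *winning* if, whenever the intruder first touches $S$, some defender is at the same point. It is *continuous* if the assignment is continuous for uniform convergence on bounded time intervals.

Every controller given by a Lipschitz differential equation driven by the observed positions is continuous, whatever its internal state. The strategy is chosen for a fixed initial configuration, so no continuity in that configuration is required.

The points that the intruder can attack by a straight run form the *visible set*
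$$V=\{B\in S\cap C: A\in H_B^+\}.$$

## III. Candidate Strategies

This section replaces the race on $S$ by a race on a tangent plane, and turns a win in that race into a strategy on $S$.

### A. Objective function

In our units, and for a team, the payoff of [4] is
$$\mathcal P(B)=\min_i\nu_i\operatorname{dist}_S(D_i,B)-|A-B|.\tag{1}$$
If $\mathcal P(B)>0$ for some $B\in V$, the straight run to $B$ beats every strategy. The converse fails even on the sphere (Section V), so we use a different comparison.

**Definition 1.** An *unrolling* consists of a point $B\in S$ with $A\in H_B^+$ and constant-speed geodesics $\gamma_i:[0,1]\to S$ from $D_i$ to $B$. The geodesics need not be shortest. Put
$$w_i=\gamma_i'(1),\qquad D_i'=B-w_i\in H_B.$$
The unrolling is *winning* if
$$\min_i\nu_i|y-D_i'|\le|y-A|\qquad\text{for all }y\in H_B\cap C.\tag{2}$$

Thus $D_i'$ is the position of defender $i$ after its geodesic has been straightened onto $H_B$.

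### B. Candidate strategy

**Lemma 1 (Rolling back).** For every geodesic $\gamma:[0,1]\to S$, there is a $1$-Lipschitz map $\rho:\mathbb R^n\setminus\operatorname{int}K\to S$ that fixes $S$ pointwise and sends $\gamma(1)-\gamma'(1)$ to $\gamma(0)$.

*Proof.* The point $x(t)=\gamma(t)-t\gamma'(t)$ lies in $H_{\gamma(t)}$, and
$$x'(t)=t\,\mathrm{II}(\gamma',\gamma')\,N(\gamma(t))$$
is a nonnegative multiple of the outer normal. Let $P_t$ be the projection onto $H^-_{\gamma(t)}$. Then $P_t(x(t+h))=x(t)+O(h^2)$ for $h>0$, uniformly in $t$.

Each $P_t$ is $1$-Lipschitz, fixes $K$, and maps $\mathbb R^n\setminus\operatorname{int}K$ into itself. Hence
$$\pi_K\circ P_0\circ P_{1/M}\circ\dots\circ P_{(M-1)/M}$$
is a $1$-Lipschitz retraction of that set onto $S$, and it sends $x(1)$ to $x(0)+O(1/M)$. By Arzelà–Ascoli, a subsequence converges to the required map. ∎

**Lemma 2 (Parallel pursuit).** Let $c\ge1$, $D'\in\mathbb R^n$ and $e=D'-A$. There is a Lipschitz function $\lambda:\mathbb R^n\to[0,1]$ such that:

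1. $A+\lambda(A)e=D'$, and $\lambda(y)=0$ whenever $|y-D'|\le c|y-A|$;
2. $y\mapsto y+\lambda(y)e$ is $c$-Lipschitz;
3. for every Lipschitz path $a$, the running minimum $\Lambda(t)=\min_{s\le t}\lambda(a(s))$ satisfies $|a'+\Lambda'e|\le c|a'|$ almost everywhere.

*Proof.* If $e=0$, take $\lambda=0$. Otherwise define
$$m(\xi)=\frac{\xi\cdot e+\sqrt{(\xi\cdot e)^2+(c^2-1)|e|^2|\xi|^2}}{|e|^2}.$$
For $b\ge0$, we have $|\xi-be|\le c|\xi|$ exactly when $b\le m(\xi)$. The function $m$ is nonnegative and sublinear, being a linear function plus a seminorm.

Put $\lambda(y)=\max\{0,1-m(y-A)\}$. This gives the first property, and also $\lambda(y)-\lambda(y+\xi)\le m(\xi)$. Ordering two points so that the left side is nonnegative gives the second property. The same inequality gives $0\le-\Lambda'\le m(a')$ almost everywhere, and hence the third. ∎

**Lemma 3 (One defender).** If $k=1$ and there is a winning unrolling, then there is a $c$-Lipschitz map $R:E\to S$ that fixes $S\cap C$ pointwise and satisfies $R(A)=D$.

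*Proof.* Define $\varphi(y)=y$ on $C\cap H_B^-$, and $\varphi(y)=\pi_{H_B}(y+\lambda(y)e)$ on $C\cap H_B^+$. By (2), $\lambda$ vanishes on $C\cap H_B$, so the formulas agree there. Since $C$ is convex, $\varphi$ is $c$-Lipschitz. It sends $A$ to $D'$ and maps $E$ outside $\operatorname{int}K$. Take $R=\rho\circ\varphi$. ∎

**Remark 1 (Defender strategy).** The defender stands at $R(a(t))$ when the intruder is at $a(t)$. This strategy is winning, continuous and memoryless.

**Lemma 4 (Team).** For any $k$, a winning unrolling gives a continuous winning strategy.

*Proof.* Let $a$ be the intruder's path, and let $a^\pm$ be its projections onto $H_B^\pm$. Apply Lemma 2 to each $D_i'$, and form $\Lambda_i$ along $a^+$. Let $e_i^T$ be the part of $e_i$ parallel to $H_B$, and define the virtual defenders
$$y_i(t)=a^-(t)+\Lambda_i(t)e_i^T.$$
Then $y_i(0)=D_i'$. The part of $y_i'$ parallel to $H_B$ has length at most $c_i|(a^+)'|$. Its normal part has squared length $|a'|^2-|(a^+)'|^2$. Therefore $|y_i'|\le c_i$ almost everywhere.

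The intruder meets $H_B\cap C$ no later than it meets $S$. At that moment some $\Lambda_j$ is zero by (2), and it stays zero. Before that moment $y_j\in H_B$, and afterwards $y_j=a^-$. So $y_j$ never enters $\operatorname{int}K$, and it equals $a$ whenever $a\in S$.

The other virtual defenders may enter $K$, so we reflect all of them off it. We use the Skorokhod theorem for a domain with compact smooth boundary [19, Theorem 4.1]. For each continuous $y$ starting outside $\operatorname{int}K$, there is a unique continuous path
$$\hat y(t)=y(t)+\int_0^tN(\hat y)\,d\sigma$$
avoiding $\operatorname{int}K$, where $\sigma$ is continuous, nondecreasing, and grows only while $\hat y\in S$. Moreover, $\hat y$ depends continuously on $y$. By uniqueness, reflection is non-anticipating and $\hat y_j=y_j$.

Reflection does not increase speed. Indeed, for close contact times $t_1<t_2$, convexity gives
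$$0\ge N(\hat y_i(t_1))\cdot(\hat y_i(t_2)-\hat y_i(t_1))\ge-c_i(t_2-t_1)+\tfrac12(\sigma(t_2)-\sigma(t_1)),$$
so $\sigma$ is Lipschitz. At almost every contact time $\hat y_i'$ is tangent to $S$, so it is the tangential part of $y_i'$. Away from contact, $\hat y_i'=y_i'$.

Let defender $i$ stand at $\rho_i(\hat y_i(t))$, where $\rho_i$ comes from Lemma 1. Every step is continuous and non-anticipating, and defender $j$ makes the capture. ∎

### C. Balanced breaching point

**Definition 2.** A point $B\in V$ is a *balanced breaching point* if there are an unrolling at $B$ and weights $\theta_i\ge0$ with sum $1$ such that
$$|w_i|\le c_i|A-B|\quad\text{whenever }\theta_i>0,\tag{3}$$
$$\Big(\sum_i\theta_i\nu_i^2w_i-(B-A)\Big)\cdot(y-B)\le0\quad\text{for all }y\in H_B\cap C.\tag{4}$$

Consider one defender and a ground intruder, with equality in (3). Then (4) says that the intruder's direction has the same component along the rim as $\nu$ times the defender's direction. This is the approach-angle law of [4, Theorem 1], now imposed on an arbitrary geodesic.

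**Lemma 5.** The unrolling at a balanced breaching point is winning.

*Proof.* The function $F(y)=\sum_i\theta_i(\nu_i^2|y-D_i'|^2-|y-A|^2)$ is concave because $\nu_i\le1$. By (3), $F(B)\le0$. By (4), $\nabla F(B)\cdot(y-B)\le0$ on $H_B\cap C$. So $F\le0$ there, which implies (2). ∎

## IV. Optimality Proof

We first show that no continuous strategy improves on the candidates. We then describe the barrier for one defender, and finally treat arbitrary strategies.

### A. Winning region

A *continuous reply* is a family of defender paths, depending continuously on $B\in V$, in which some defender is at $B$ at time $|A-B|$. The defenders may know $B$ from the start.

**Lemma 6.** If there is a continuous reply, then there is a balanced breaching point.

*Proof.* Let $\Sigma=S\cap C$ for a ground intruder, and $\Sigma=S$ otherwise. Let $\ell$ be the signed height above the ground for an aerial intruder, and $\ell\equiv1$ otherwise. With $g(B)=N(B)\cdot(A-B)$, we have
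$$V=\{B\in\Sigma:g\ge0,\ \ell\ge0\}.$$
Central projection from $A$ identifies $V$ with a compact cross-section of the convex cone of rays that meet $K\cap C$. So $V$ is a closed topological ball. Its boundary is $\partial V=V\cap\{g\ell=0\}$.

*Step 1: discretization.* Fix $M\ge2$. Consider the compact manifold of tuples consisting of $B\in\Sigma$ and points $x^i_j\in S$, for $1\le i\le k$ and $0<j<M$. Set $x_0^i=D_i$, $x_M^i=B$, and
$$f_i=\nu_i^2M\sum_{j=0}^{M-1}|x^i_{j+1}-x^i_j|^2-|A-B|^2.$$
Let $Q$ be the compact set where $B\in V$ and $\min_if_i\le0$.

Sample the reply at the times $j|A-B|/M$. A defender that arrives at $B$ has $f_i\le0$. We obtain a continuous map $V\to Q$ whose $B$-component is the identity.

*Step 2: a critical point.* At a point of $Q$, call $f_i$ *active* if $f_i\le0$, and call $g$ or $\ell$ *active* if it vanishes. We claim that at some point of $Q$, a convex combination of active differentials is zero:
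$$\sum_i\theta_i\,df_i+\alpha\,dg+\beta\,d\ell=0.\tag{5}$$

Suppose not. Then every point of $Q$ has a tangent vector on which all active differentials are negative. Nearby points of $Q$ have no additional active functions. A partition of unity therefore gives a smooth vector field with this property throughout $Q$.

Follow its flow from a point of $Q$. While $\min(g,\ell)\ge0$, an active $f_i$ stays active and decreases at a rate bounded away from zero. So $\min(g,\ell)$ reaches zero in finite time, and it is negative immediately afterwards. This hitting time is therefore continuous on $Q$.

Now map $V$ into $Q$ as in Step 1, flow until the hitting time, and take the $B$-component. This retracts $V$ onto $\partial V$, contrary to Brouwer's theorem.

*Step 3: passage to geodesics.* Take a point satisfying (5) for each $M$. Pass to a subsequence on which $I=\{i:\theta_i>0\}$ is constant and $B,\theta_i,\alpha,\beta$ converge.

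Fix $i\in I$ and put $u_j=M(x^i_{j+1}-x^i_j)$. Since $f_i\le0$,
$$\frac1M\sum_j|u_j|^2\le c_i^2|A-B|^2.$$
Varying $x^i_j$ in (5) shows that $u_j-u_{j-1}$ is normal to $S$ at $x^i_j$. There is a constant $b$ with $|N(x)\cdot(y-x)|\le b|y-x|^2$ for all $x,y\in S$. Hence
$$|u_j-u_{j-1}|\le\frac bM\big(|u_j|^2+|u_{j-1}|^2\big).$$
The two displays bound both $\min_j|u_j|$ and the total variation of $(u_j)$, independently of $M$. So all $u_j$ are bounded, and then $u_j-u_{j-1}=O(1/M)$.

Along a further subsequence, the interpolated positions and velocities converge uniformly. The limit is a $C^{1,1}$ curve $\gamma_i$ on $S$ with normal acceleration, hence a geodesic from $D_i$ to $B$. It satisfies $u_{M-1}\to w_i$ and $|w_i|\le c_i|A-B|$.

Varying $B$ in (5) and taking the limit gives, for all $\xi\in T_B\Sigma$,
$$2\sum_{i\in I}\theta_i\big(\nu_i^2w_i-(B-A)\big)\cdot\xi+\alpha\,dg(\xi)+\beta\,d\ell(\xi)=0,\tag{6}$$
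with $\alpha g(B)=\beta\ell(B)=0$.

*Step 4: the multipliers.* Suppose $\alpha>0$. Then $g(B)=0$, so $\xi=B-A$ belongs to $T_B\Sigma$. For this $\xi$, each term of the sum in (6) is at most $2\theta_i(\nu_i-1)|\xi|^2\le0$. Also $\beta\,d\ell(\xi)=-\beta\ell(A)\le0$ and $dg(\xi)=-\mathrm{II}(\xi,\xi)<0$. This contradicts (6), so $\alpha=0$.

The $\theta_i$ cannot all vanish, because the ground is nowhere tangent to $S$. For $y\in H_B\cap C$, we have $\beta\,d\ell(y-B)=\beta\ell(y)\ge0$. So (6) gives (4) after normalizing the weights. For $i\notin I$, choose any geodesic to $B$. ∎

**Theorem 1 (Winning region).** Let $K$ be regular and all $\nu_i\le1$. For a free, aerial or ground intruder, the following are equivalent:

- (a) the defenders have a continuous winning strategy;
- (b) there is a continuous reply;
- (c) there is a winning unrolling.

For one defender, they are also equivalent to:

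- (d) there is a $c$-Lipschitz map $R:E\to S$ that fixes $S\cap C$ pointwise and satisfies $R(A)=D$.

*Proof.* Applying a strategy to the straight runs gives (a)⇒(b). Lemmas 6 and 5 give (b)⇒(c), and Lemma 4 gives (c)⇒(a). Lemma 3 and Remark 1 give (c)⇒(d)⇒(a). ∎

**Remark 2 (Coalition size).** The sets $\{y\in H_B\cap C:|y-A|<\nu_i|y-D_i'|\}$ are convex, and (2) says that they have no common point. By Helly's theorem, a team satisfying (a) has a subteam of at most $\dim C$ members satisfying (a). In $\mathbb R^3$, this means three against a flying intruder and two against a ground intruder.

**Remark 3 (Nonsmooth bodies).** For one defender, (a)⇔(d) holds for every convex body. Only (a)⇒(d) needs proof. Take regular bodies $K_j\subset\operatorname{int}K$ converging to $K$. A straight run toward a visible point of $K_j$ first meets $K$ at a point that depends continuously on the run. Answer the run up to that point, accompany the intruder afterwards, and project onto $K_j$. This is a continuous reply for $K_j$, starting at $\pi_{K_j}(D)$. A subsequential limit of the resulting maps $R_j$ satisfies (d) for $K$.

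### B. Barrier

For the rest of Section IV, there is one defender and the intruder is free or on the ground. Put
$$G=K\cap C,\quad\Sigma=S\cap C,\quad z(A)=\operatorname{dist}(A,G),\quad\mu=\sqrt{1-\nu^2}.$$
Let $N_C$ be the outer unit normal of $G$ within $C$.

Let $\mathcal W(D)$ be the set of $A\in E$ for which (d) holds. By Arzelà–Ascoli, this condition is closed in $(D,A,c)$. A point of $\Sigma$ belongs to $\mathcal W(D)$ exactly when it equals $D$. Boundaries of $\mathcal W(D)$ are taken within $C$.

For $\nu<1$ and a geodesic $\gamma$ on $[0,1]$ with unrolled position $D'$, define
$$\psi(A,\gamma)=\max_{y\in H_{\gamma(1)}\cap C}\big(\nu^2|y-D'|^2-|y-A|^2\big).$$
This maximum of a strictly concave quadratic is smooth in $(A,\gamma)$ when $\gamma(1)$ is near $\Sigma$. If $\psi\le0$ and $A\in H^+_{\gamma(1)}$, then $A\in\mathcal W(\gamma(0))$ by Lemma 3.

**Definition 3.** A *characteristic* consists of a unit-speed geodesic from $D$, of length $t>0$ and ending at $B\in\Sigma$, together with a unit vector $q$ parallel to $C$. Write $p$ and $v$ for the initial and final velocities of the geodesic. We require
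$$\nu v-q\perp T_B\Sigma,\qquad q\cdot N_C(B)\le0.\tag{7}$$
Its *foot* is $\hat A=B-\nu tq$.

An intruder starting at the foot and a defender following the geodesic reach $B$ together.

**Lemma 7.** Let $\nu<1$.

1. Every characteristic satisfies
$$q\cdot N_C(B)\le-\mu,\qquad(\nu v-q)\cdot(y-B)\le0\quad\text{for }y\in G.\tag{8}$$
At its foot, $\psi=0$. For every variation of $A$ and of the geodesic,
$$d\psi=2\nu t\,(q\cdot dA-\nu p\cdot dD).\tag{9}$$
2. Every boundary point of $\mathcal W(D)$ outside $K$ is the foot of a characteristic.
3. If the foot is a boundary point, then $t\le T:=9\operatorname{diam}K$.

*Proof.* 1) The vectors $q$ and $\nu v$ have the same component in $T_B\Sigma$, of length at most $\nu$. Hence $|q\cdot N_C|\ge\mu$ and $|q\cdot N_C|\ge|\nu v\cdot N_C|$. Together with the convexity of $G$, this gives (8).

Here $w=tv$, so (7) says that the maximum defining $\psi$ is attained at $y=B$. Its value there is zero. Differentiating the constraint $N(\gamma(1))\cdot(y-\gamma(1))=0$ shows that the maximizer varies within $T_B\Sigma$. Its variation therefore contributes nothing, and
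$$d\psi=2(B-\hat A)\cdot dA-2\nu^2w\cdot dD'.$$
The first variation of energy reads $w\cdot dw=w\cdot d\gamma(1)-tp\cdot dD$. So $w\cdot dD'=tp\cdot dD$, which proves (9).

2) At such a point $\hat A$, Theorem 1 and Lemma 6 give a balanced breaching point $B$. Since $H_B\cap C$ is an affine space, (4) says that $\nu^2w-(B-\hat A)\perp T_B\Sigma$. By (3), the component of $B-\hat A$ in $T_B\Sigma$ has length at most $\nu|B-\hat A|$. So $\hat A$ is in the interior of $H_B^+$.

Now $\psi=\nu^2|w|^2-|\hat A-B|^2\le0$. A negative value would make $\hat A$ an interior point of $\mathcal W(D)$. So equality holds, and we have a characteristic with $t=|w|$.

3) Project radially onto $S$ from an interior point of $K$. Given $A$ and $B\in V$, travel from $D$ to the image of $A$ along a fixed plane section of $S$, and then along the image of $[A,B]$. Each leg is an arc of a closed convex plane curve in $K$, so it has length at most $\pi\operatorname{diam}K$. Traversed at constant speed, these routes form a continuous reply whenever $z(A)\ge2\pi\nu\operatorname{diam}K$.

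A boundary foot therefore has $z(\hat A)\le2\pi\nu\operatorname{diam}K$. By (8), $\mu\nu t\le z(\hat A)$. Also $\nu t\le z(\hat A)+\operatorname{diam}K$. Use the first bound when $\nu\le1/2$ and the second otherwise. ∎

**Theorem 2 (Involute barrier).** Let $K$ be regular, with one defender, a free intruder and $\nu\le1$. Define
$$\mathcal I_D=\Big\{\gamma(t)-\nu^2t\,\gamma'(t)+\nu\sqrt{1-\nu^2}\;t\,N(\gamma(t))\Big\},\tag{10}$$
where $t\ge0$ and $\gamma$ ranges over all unit-speed geodesics from $D$. The defender has a continuous winning strategy if and only if the segment $[\pi_K(A),A]$ meets $\mathcal I_D$.

*Proof.* A point of $\mathcal I_D$ with $t>0$ satisfies (3) and (4) at $B=\gamma(t)$. So $\mathcal I_D\subset\mathcal W(D)$. Suppose $\hat A\in\mathcal I_D$ lies on the segment. Projection onto the convex body $\{z\le z(\hat A)\}$ fixes $S$, preserves $E$, and sends $A$ to $\hat A$. Composing it with the map $R$ for $\hat A$ gives (d) for $A$.

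Conversely, let $A\in\mathcal W(D)$ and $\nu<1$. The lowest point of the segment in $\mathcal W(D)$ is either $D$ or a boundary point outside $K$. In the second case it is a foot by Lemma 7. Then (7) gives $q=\nu v-\mu N(B)$, so the point lies in $\mathcal I_D$.

For $\nu=1$, apply this to slightly faster defenders and pass to the limit, using $t\le T$. ∎

### C. Proof of optimality against arbitrary strategies

Let $\nu<1$, and define the intruder's margin by $U(D,A)=\operatorname{dist}(A,\mathcal W(D))$.

At a state with $A\notin K$ and $U>0$, an *extremal* is a characteristic from $D$ whose foot is $A-Uq$ and for which $r:=\nu t-U$ is positive. Thus $B=A+rq$. The foot is a nearest point of $\mathcal W(D)$ to $A$, so $t\le T$.

**Lemma 8.** The function $U$ is continuous. There is $u_0>0$ such that every state with $A\notin K$ and $0<U\le u_0$ has an extremal. Every extremal satisfies
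$$U(\tilde D,\tilde A)\le U(D,A)+q\cdot(\tilde A-A)-\nu p\cdot(\tilde D-D)+O\big(|\tilde A-A|^2+|\tilde D-D|^2\big),\tag{11}$$
with a constant that is locally uniform in the state.

*Proof.* Closedness of $\mathcal W$ gives lower semicontinuity. For upper semicontinuity, take $\hat A\in\mathcal W(D)$. It satisfies $\psi\le0$ and $\hat A\in H_B^+$ for some geodesic ending at $B\in\Sigma$; use the constant geodesic if $\hat A=D$. At $\hat A+\eta N_C(B)$, with $\eta>0$, we have $\psi\le-\eta^2$. So this point lies in $\mathcal W(\tilde D)$ for all $\tilde D$ near $D$.

Since $\Sigma$ is smooth and compact, we can choose $u_0$ so that $B+sq\in G$ whenever $B\in\Sigma$, $0\le s\le u_0$, and $q$ is a unit vector parallel to $C$ with $q\cdot N_C(B)\le-\mu$. Let $\hat A$ be a nearest point of $\mathcal W(D)$ to $A$.

Suppose first that $\hat A=D$. The constant geodesic shows that $\mathcal W(D)$ contains the cone $\{D+\xi\in C:\nu|\xi|\le\xi\cdot N_C(D)\}$. Its apex is nearest to $A$ only if $(A-D)\cdot N_C(D)\le-\mu U$. This forces $A\in G$, a contradiction.

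So $\hat A$ is a foot. Near it, $\mathcal W(D)$ contains $\{\psi\le0\}$, whose outer normal is $q$ by (9). Hence $A=\hat A+Uq$. The choice of $u_0$ and $A\notin K$ give $r>0$.

To prove (11), start a geodesic at $\tilde D$ whose initial velocity is the tangential projection of $tp$. By (9) and the implicit function theorem, $\mathcal W(\tilde D)$ contains a point $\hat A+bq$ with
$$b=\nu p\cdot(\tilde D-D)+O(|\tilde D-D|^2).$$
Expanding its distance $|(U-b)q+\tilde A-A|$ from $\tilde A$ gives (11). The constant is locally uniform because extremals at nearby states form a compact family. ∎

**Lemma 9 (Intruder strategy).** Suppose that, after decreasing $u_0$ if necessary, any two extremals at the same state with $U\le u_0$ satisfy
$$|q_1-q_2|\le|p_1-p_2|.\tag{12}$$
Then the intruder beats every strategy from every $A\notin\mathcal W(D)$.

*Proof.* *Choice of velocity.* Fix a state with $A\notin K$ and $0<U<u_0$, and put $N_0(A)=N_C(\pi_G(A))$. Every extremal has $-q\cdot N_0\ge z(A)/r\ge\mu$, by convexity and (8).

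Let the defender's velocity be $c\omega$, with $|\omega|\le1$. We claim that some $\xi$ parallel to $C$ satisfies
$$|\xi|\le1,\qquad-N_0\cdot\xi\ge\mu,\qquad q\cdot\xi\ge p\cdot\omega\ \text{ for all extremals}.\tag{13}$$
By compactness, it suffices to treat finitely many extremals. Take nonnegative weights $\theta_0,\theta_1,\dots$, and put $\bar q=\sum_{j\ge1}\theta_jq_j$ and $\bar p=\sum_{j\ge1}\theta_jp_j$. As in the usual proof of Kirszbraun's theorem, (12) gives $q_i\cdot q_j\ge p_i\cdot p_j$, so $|\bar q|\ge|\bar p|$. Also $-\bar q\cdot N_0\ge\mu|\bar q|$. Therefore
$$|\bar q-\theta_0N_0|\ge|\bar q|+\theta_0\mu\ge\bar p\cdot\omega+\theta_0\mu.$$
The minimax theorem now gives (13).

Move both players for a short time $h$, the defender along a geodesic and the intruder with velocity $\xi$. Apply (11) at the new state, with the old state as $(\tilde D,\tilde A)$. As $h\to0$, extremals at the new state accumulate only at extremals of the old one. So (13) shows that the lower right derivative of $U$ is nonnegative.

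*One step.* Choose $\delta>0$ so that $N_0$ changes by at most $\mu/4$ over distances up to $\delta$. Suppose $z(A)>\delta$ and $U(D,A)>0$. Let $D(s)$, $0\le s\le\delta$, be a known geodesic from $D$ of speed at most $c$. Put
$$\Gamma=\{\xi\parallel C:|\xi|\le1,\ -N_0(A)\cdot\xi\ge\mu/2\},\qquad\Phi(s)=\max_{A'\in A+s\Gamma}U(D(s),A').$$
The function $\Phi$ is continuous. When $0<\Phi(s)<u_0$, the velocity (13) at a maximizer belongs to the convex set $\Gamma$. So $\Phi$ has nonnegative lower right derivative there, and $\Phi(\delta)\ge\min\{\Phi(0),u_0\}$. Running straight to a maximizer for $\Phi(\delta)$ lowers $z$ by at least $\mu\delta/4$.

*The play.* Let $u=\min\{U(D,A),u_0\}>0$. Write $D^j,A^j$ for the actual positions at time $j\delta$, and set $D^{-1}=D$. At time $j\delta$, the intruder applies the step above to a shortest path from $D^{j-1}$ to $D^j$, both of which it has observed. This maintains $U(D^{j-1},A^j)\ge u$.

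After finitely many steps $z(A^j)\le\delta$, and the intruder runs to $B=\pi_G(A^j)$. A capture there would give $|D^{j-1}-B|\le2c\delta$ and $|A^j-B|\le\delta$. But $U(B,B)=0$, and $U$ is uniformly continuous on compact sets. For small enough $\delta$, capture is impossible. ∎

Let $\kappa$ be the largest principal curvature of $S$. Write $\gamma_p$ for the geodesic with initial velocity $p$. Let $L$ be a Lipschitz constant of $p\mapsto\gamma_p'(t)$ on unit vectors of $T_DS$, valid for all $D\in S$ and $0\le t\le T$. The numbers $L,\kappa,T$ depend only on $K$.

**Theorem 3 (Arbitrary strategies).** Let $K$ be regular, with one defender. Assume one of the following.

- (a) The intruder is free or on the ground, $\nu<1$, and
$$\nu^2\Big(L^2+\frac{\kappa^2T^2}{1-\nu^2}\Big)\le1.\tag{14}$$
For each $K$, this holds for all sufficiently small $\nu$.
- (b) The intruder is free, $\nu\le1$, and after rescaling all principal curvatures lie in $[1-\varepsilon,1+\varepsilon]$. Here $\varepsilon>0$ is a sufficiently small absolute constant, independent of $n$ and $\nu$.

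Then the defender has a winning strategy, continuous or not, if and only if $A\in\mathcal W(D)$.

*Proof.* Let $\nu<1$ first. It suffices to verify (12). Take two extremals at one state, put $s_j=r_j/\nu\le T$, and write $\Delta$ for the difference between their data. Then $\Delta s=\Delta t$ and $\Delta B=\nu\Delta(sq)$.

Apply (8) at each breaching point, with $y$ the other one. Multiplying by $s_j$ and adding gives
$$\big(\nu\Delta(sv)-\Delta(sq)\big)\cdot\Delta B\ge0.$$
Hence $|\Delta(sq)|\le\nu|\Delta(sv)|$. We have $|\Delta(sq)|^2=(\Delta s)^2+s_1s_2|\Delta q|^2$, and likewise for $v$. Therefore
$$|\Delta q|^2+X^2\le\nu^2|\Delta v|^2,\qquad X:=\mu|\Delta s|/T.\tag{15}$$

*Case (a).* We have $|\Delta v|\le L|\Delta p|+\kappa|\Delta s|$. By Cauchy–Schwarz and (14), $\nu^2|\Delta v|^2\le|\Delta p|^2+X^2$. With (15), this gives (12).

*Case (b).* The sectional curvatures lie in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$, so $T$ is bounded by an absolute constant. Let $Y$ be a normal Jacobi field with $Y(0)=0$ and $|\nabla Y(0)|=1$. The Jacobi equation gives $|Y|,|\nabla Y|\le1+O(\varepsilon)$ on $[0,T]$. The corresponding variation of $\gamma'$ in $\mathbb R^n$ is $\nabla Y-\mathrm{II}(\gamma',Y)N$, and $|\mathrm{II}(\gamma',Y)|\le\varepsilon|Y|$.

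Integrate along a shortest great arc from $p_1$ to $p_2$, and then along the geodesic. With $\sigma=\operatorname{dist}_S(B_1,B_2)$, this gives
$$\max\{\sigma,|\Delta v|\}\le(1+O(\varepsilon))\Big(\frac\pi2|\Delta p|+|\Delta s|\Big).\tag{16}$$
The same integration bounds $L$ by an absolute constant. So case (a) covers $\nu\le\nu_1$ for an absolute $\nu_1>0$. Assume $\nu\ge\nu_1$, and decrease $u_0$ so that $u_0\le\nu/10$.

Suppose that one length, say $t_1$, is at most $3.1$. By Klingenberg's estimate for simply connected, strictly quarter-pinched manifolds [20, Ch. 13], the injectivity radius of $S$ is at least $\pi/(1+\varepsilon)>3.1$. So the first geodesic is shortest.

The map $R$ for the foot $\hat A_2$ then shows that every path in $E$ from $\hat A_2$ to $B_1$ has length at least $\nu t_1=U+r_1$. The broken path through $A$ has exactly this length. Since $A\notin K$, it cannot have a corner at $A$. Thus $q_1=q_2$, and (12) holds.

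Otherwise $s_1,s_2\ge3$. Put $O_j=B_j-N(B_j)$. The curvature bounds give $|\Delta O|\le\varepsilon\sigma$, and
$$|A-O_j|=\sqrt{(r_j+\mu)^2+\nu^2}.$$
For $r_j\ge3\nu$, this expression has derivative at least $1/2$ in $r_j$. So $\nu|\Delta s|\le2\varepsilon\sigma$. Substituting in (16) gives
$$\max\{\sigma,|\Delta v|\}\le\Big(\frac\pi2+O(\varepsilon)\Big)|\Delta p|.$$
Now $|\Delta q|\le\nu|\Delta v|$ by (15), and $3\nu|\Delta q|\le|\Delta B|\le\sigma$. Multiplying these inequalities gives
$$|\Delta q|^2\le\Big(\frac{\pi^2}{12}+O(\varepsilon)\Big)|\Delta p|^2\le|\Delta p|^2$$
for a small absolute $\varepsilon$.

Finally, let $\nu=1$ and $A\notin\mathcal W(D)$. Since (d) is closed in $c$, it also fails for some $c>1$. The intruder beats even that faster defender. ∎

## V. Examples

### A. Hemisphere

Let $K$ be the unit ball, let the ground pass through its center, and let the defenders start strictly above the ground. The intruder is aerial or on the ground. Reflecting defender paths upward shows that confinement to the upper hemisphere costs nothing.

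Shortest paths from each $D_i$ to $V$ are unique and vary continuously. So they form a continuous reply whenever $\max_V\mathcal P\le0$. Otherwise a straight run wins. The race (1) therefore decides the game under all strategies. For one defender and a ground intruder, this recovers the barrier of [4].

### B. Sphere

For a free intruder around the unit sphere with $\nu=1$, the involute (10) has radius $\sqrt{1+t^2}$ and polar angle $t-\arctan t$. It first passes over the antipode of $D$ at $t\approx4.493$, at radius approximately $4.603$. This matches the solution on the circle [2].

The defender can reach any point of the sphere in time $\pi$, so (1) predicts a win for the defender whenever $|A|\ge1+\pi\approx4.142$. By Theorems 2 and 3, an antipodal intruder between these two radii beats every strategy. The geodesic that determines the barrier there is longer than $\pi$.

### C. Tent

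**Theorem 4.** There are a regular body in $\mathbb R^3$ and an initial configuration, with one defender, a ground intruder and $\nu=1/2$, from which the defender has a winning strategy but no continuous winning strategy.

*Proof.* We first use a nonsmooth body. Let the ground be $x_3=0$, let $P=(0,0,5)$, and put
$$K=\{x:x_2\le0,\ x_3\le5-\sqrt3|x_1|,\ |x-P|\le100\}.$$
Three faces meet at $P$: a gable with angle $60^\circ$ and two roofs with angle $90^\circ$. The defender starts on the ridge at $D=(0,-10,5)$. The intruder starts at $A=(0,7,0)$.

*A winning strategy.* The defender runs along the ridge for time $2$ and reaches $D^*=(0,-6,5)$. The intruder is then at $(x,z,0)$ with $|x|\le2$ and $z\ge5$.

Unfolding either roof onto the plane of the gable takes $D^*$ to $D'_\pm=(\pm3\sqrt3,0,8)$. Project successively onto the supporting half-spaces through the corresponding gable edge. As in Lemma 1, the limit gives a $1$-Lipschitz retraction onto $S$ that sends $D'_\pm$ to $D^*$.

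Choose the sign to agree with that of $x$. For every real $y$,
$$(y\mp3\sqrt3)^2+64-4(y-x)^2\le\tfrac43(3\sqrt3-|x|)^2+64\le100\le4z^2.$$
This is (2) on the plane of the gable. The construction of Lemma 3 now wins.

*No continuous strategy wins.* Consider the straight runs to $B_x=(x,0,0)$, for $|x|\le5/\sqrt3$. A continuous winning strategy gives a continuous family of paths from $D$ to $B_x$, each of length at most $2\sqrt{49+x^2}<16$. These paths stay on the three faces.

None of them passes through $P$. Such a path would have length at least $10+s$, where $s=\sqrt{25+x^2}\in[5,10/\sqrt3]$, whereas
$$(10+s)^2-4(49+x^2)=4+20s-3s^2>0.$$

Measure the intrinsic angle around $P$ from the ridge, modulo $240^\circ$. The gable occupies $[90^\circ,150^\circ]$. The total angle swept by the path is continuous in $x$, so it ranges over $[90^\circ,150^\circ]+240^\circ j$ for one fixed integer $j$.

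At one of the endpoints $x=\pm5/\sqrt3$, its absolute value is therefore at least $150^\circ$. That path joins points at distances $10$ and $10/\sqrt3$ from $P$. By the law of cosines, its length is at least $\sqrt{700/3}$. The available length is only $\sqrt{688/3}$, a contradiction.

*Smoothing.* Take regular bodies $K_j\subset\operatorname{int}K$ converging to $K$, and start the defender at $\pi_{K_j}(D)$. A virtual defender plays the winning strategy above until the intruder meets $K$, and then accompanies the intruder. Its projection onto $K_j$ wins the game on $K_j$.

Suppose infinitely many $K_j$ admitted continuous winning strategies. Theorem 1 would give maps $R_j$, and a subsequential limit would satisfy (d) for $K$. That would be a continuous winning strategy on $K$. So every sufficiently large $j$ gives the required body. ∎

## VI. Conclusion

For a smooth, positively curved convex body and defenders at least as fast as the intruder, we have found the exact winning region under continuous strategies. The approach-angle law of the hemisphere game survives, provided it is imposed on all geodesics rather than only on shortest ones. A single defender with any continuous winning strategy also has a memoryless one.

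Under the hypotheses of Theorem 3, the same region solves the one-defender game under arbitrary strategies. Theorem 4 shows that some hypothesis is needed, because a defender can gain by postponing a discrete choice of route. The barrier for discontinuous strategies on a general convex body remains open.

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] D. Shishika and V. Kumar, "Local-game decomposition for multiplayer perimeter-defense problem," *IEEE Conference on Decision and Control*, pp. 2093–2100, 2018.

[3] D. Shishika and V. Kumar, "Perimeter-defense game on arbitrary convex shapes," arXiv:1909.03989.

[4] E. S. Lee, D. Shishika and V. Kumar, "Perimeter-defense game between aerial defender and ground intruder," arXiv:2012.14980.

[5] E. S. Lee, D. Shishika, G. Loianno and V. Kumar, "Defending a perimeter from a ground intruder using an aerial defender: Theory and practice," arXiv:2109.02852.

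[6] E. S. Lee, L. Zhou, A. Ribeiro and V. Kumar, "Graph neural networks for decentralized multi-agent perimeter defense," arXiv:2301.09689.

[7] R. Yan, X. Duan, Z. Shi, Y. Zhong and F. Bullo, "Maximum-matching capture strategies for 3D heterogeneous multiplayer reach-avoid games," arXiv:1909.11881.

[8] E. Garcia, I. Weintraub, D. W. Casbeer and M. Pachter, "Optimal strategies for the game of protecting a plane in 3-D," arXiv:2202.01826.

[9] L. Wang, X. Yu, X. Lv, G. Ai and W. Wu, "Embedded mean field reinforcement learning for perimeter-defense game," arXiv:2505.14209.

[10] Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku and J. Lynch, "Escaping a polygon," arXiv:2007.08965.

[11] A. Melikyan et al., "Games of simple pursuit and approach on a two-dimensional cone," *J. Optim. Theory Appl.*, 98:515–543, 1998.

[12] V. Iršič, B. Mohar and A. Wesolek, "Cops and Robber game in higher-dimensional manifolds with spherical and Euclidean metric," arXiv:2211.02290.

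[13] A. Petrunin, *PIGTIKAL (Puzzles in Geometry That I Know and Love)*, arXiv:0906.0290.

[14] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, 26:347–374, 1977.

[15] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[16] B. Bollobás, I. Leader and M. Walters, "Lion and man: Can both win?" arXiv:0909.2524.

[17] T. Ważewski, "Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires," *Ann. Soc. Polon. Math.*, 20:279–313, 1947.

[18] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[19] Y. Saisho, "Stochastic differential equations for multi-dimensional domain with reflecting boundary," *Probab. Theory Related Fields*, 74:455–477, 1987.

[20] M. P. do Carmo, *Riemannian Geometry*. Birkhäuser, 1992.
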